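# How Fast Should a Bidder Panic?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidding agent must deliver $d$ impressions from $n$ second-price auctions whose prices are i.i.d. from an unknown distribution on $[0,b]$. Its budget of $t$ per impression would suffice, in expectation, if it knew the distribution. We ask by what factor it must overspend when $R=b/t$ is large. If the agent sees only the prices it pays and $d=o(\ln R)$, the answer is $R^{1/(1+e^2)+o(1)}$. An agent attaining this exponent raises its bid geometrically for half of the campaign and doubly exponentially for the other half. For every $d$, reducing the overspend to a constant takes $\frac14\ln(1+\frac{\ln R}{d})+O(1)$ times as many auctions. If all prices are announced, a constant multiple suffices. The gap between fully and partially observable exchanges is therefore unbounded.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

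**General Terms:** Algorithms, Economics, Theory

**Keywords:** Guaranteed delivery, censored feedback, bid escalation, optimal stopping

## 1. INTRODUCTION

An agent that has promised to deliver impressions, and keeps losing auctions, must eventually raise its bid. Raising it too quickly buys expensive impressions that were not needed. Raising it too slowly leaves the agent at the deadline, paying whatever is asked.

Ghosh, Rubinstein, Vassilvitskii and Zinkevich [7] address this with *Guess-Double-Panic*, which multiplies the bid by a constant at regular intervals. They design it for markets where the largest price $b$ far exceeds the target price $t$. Their bound on its spend is conditional on accurate observations, and has an additive term linear in $b$. In their experiments, not seeing the prices of lost auctions costs very little. We ask what the best escalation schedule is, and whether the missing information stays cheap as $b/t$ grows.

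Prices $X_1,X_2,\dots$ are i.i.d. with CDF $\mathcal P$ on $[0,b]$, and atoms are allowed. A bid $x\ge0$ wins auction $j$ if $X_j\le x$, and then pays $X_j$. A *bidder*, possibly randomized, must win exactly $d$ auctions. It stops after $d$ wins, and it is *forced* to bid $b$ once the number of auctions left equals the number of impressions missing. The budget is $T=dt$. We write
$$R=b/t,\qquad L=\ln R,$$
and assume throughout that $L\ge1$ and $n\ge\max(d,L^2)$.

**DEFINITION 1.** *The distribution $\mathcal P$ is **affordable** if some bidder designed for $\mathcal P$ has expected spend at most $T$ on $n$ auctions. Consider a bidder that has $N$ auctions and knows $N,n,d,t,b$ but not $\mathcal P$. Its **overspend** is the supremum of $\mathbf E[\text{spend}]/T$ over affordable $\mathcal P$.*

Feasibility in [7] concerns the expected number of wins. Affordability is its counterpart for certain delivery, and it ensures that any overspend is caused by ignorance. We do not penalize underspending. The two feedback models of [7] behave very differently.

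- **Fully Observable Exchange.** Every price is announced. For each $\rho>1$, overspend $\rho$ is attainable with $N=O_\rho(n)$ auctions (Theorem 4).
- **Partially Observable Exchange.** The bidder sees only the prices it pays. With $N=\lfloor\kappa n\rfloor$ for fixed $\kappa\ge1$, and $d=o(L)$, the least overspend is $R^{1/(1+e^{4\kappa-2})+o(1)}$ (Theorem 5). For every $d$, the least supply that permits overspend $\rho$ is $n\left(\frac14\ln(1+L/d)+O_\rho(1)\right)$ (Theorem 6).

At $N=n$ the optimal exponent is $1/(1+e^2)\approx0.119$, while that of *Guess-Double-Panic* is at least $1/4$. Sections 2 and 3 treat the two models. Section 4 shows that the difficulty persists for much larger campaigns, where the exponent is even higher.

**Related work:** For $d=1$ our problem is one of cost-minimizing optimal stopping. That problem is usually studied against a prophet who sees all prices in advance [9]. The closest result is due to Li and Wu [8]. For costs in $[1,R]$, they obtain ratio $R^{(1-1/n)^n}$ against the prophet, both for known distributions and with thresholds that ignore the distribution. Applied to $\max(X_j,t)$, this gives overspend at most $2R^{1/e}$ for $d=1$, an exponent of about $0.368$. Our benchmark is the informed *online* bidder, which isolates the cost of ignorance, and we determine the optimal exponent against it.

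Doubly logarithmic supply factors are known from the competition complexity of maximization prophet inequalities [4, 5]. Azar and Biran [3] study the minimization analogue. There, extra supply compensates for not seeing the future. Here it compensates for censoring, as Theorem 4 shows. Maximization with only mean information is studied in [6], and budgeted bidding with censored prices in [1].

We use the classical Cayley–Moser recursion [10]. The constant $\frac14$ in our results is that of Hardy's inequality $\int F'^2\ge\frac14\int F^2/u^2$, and our schedule is built from its critical function $\sqrt u$.

## 2. FULLY OBSERVABLE EXCHANGE

We describe bidders by *plans*, which are bidding rules that ignore the quantity constraint. The bidder follows the plan until it has $d$ wins or is forced.

**LEMMA 2.** *If a plan, left alone, would win at least $d$ auctions, then the bidder buys exactly the first $d$ of them.*

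PROOF. Suppose the bidder becomes forced with $k$ impressions missing. The plan has won $d-k$ auctions so far, so it wins all of the remaining $k$ as well. □

Given a parameter $\phi>1$, put
$$K=\frac{\phi}{\phi-1},\qquad n'=n+KL,\qquad p(v)=\mathcal P(\phi te^v).$$
Let $a_k=2^kd$, and let $J\ge0$ be least with $a_{J+1}\ge L$. The following plan estimates how long it must stay at each of $J$ bids. When time is short, the higher bids get priority.

**Algorithm** *Learn-Then-Climb*$(\phi,C)$

1. Bid $\phi t$ in the first $m=\lceil CKn'\rceil$ auctions and record all prices.
2. For $k=1,\dots,J$, let $\hat p_k$ be the fraction of recorded prices that are at most $\phi te^{a_k}$.
3. Let block $k$ consist of $\lceil 2Ca_k/\hat p_k\rceil$ copies of the bid $\phi te^{a_k}$, or infinitely many if $\hat p_k=0$.
4. Concatenate the blocks in increasing order, and discard all but the last $\lceil10Cn'\rceil$ bids.
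5. Place these bids in order, and bid $b$ in any remaining auctions.

### 2.1 What the Budget Reveals

Our upper bounds use affordability only through the next lemma.

**LEMMA 3.** *If $\mathcal P$ is affordable, then*
$$p(0)\ge\frac d{Kn}\qquad\text{and}\qquad\int_0^L\frac{dv}{p(v)}\le n'.$$

PROOF. Take a bidder that witnesses affordability. In expectation, at most $T/(\phi t)=d/\phi$ of its purchases cost more than $\phi t$. Hence $n\mathcal P(\phi t)\ge d-d/\phi=d/K$.

For the second claim, let $V_0=b$ and $V_{k+1}=\mathbf E\min(X,V_k)$. By backward induction, $V_n$ is the least value of $\mathbf EX_\tau$ over possibly randomized stopping times $\tau\le n$. Each of the bidder's $d$ purchases occurs at such a time, so $V_n\le t$. We may assume that all $V_k$ are positive, since otherwise $X=0$ almost surely and the claim is trivial.

The $n$ intervals $[\phi V_{k+1},\phi V_k]$, $0\le k<n$, cover $[\phi t,\phi b]$. It therefore suffices to prove
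$$\int_{\phi V_{k+1}}^{\phi V_k}\left(\frac1{\mathcal P(x)}-K\right)^+\frac{dx}x\le1 .$$

If $\phi V_{k+1}<V_k$, Markov's inequality for $\min(X,V_k)$ gives $\Pr[X>\phi V_{k+1}]\le1/\phi$. Then $\mathcal P\ge1/K$ on the interval and the integrand vanishes.

Otherwise let $\Delta=\ln(V_k/V_{k+1})$, which we may take to be positive. Since $V_{k+1}\ge V_k(1-\mathcal P(V_k))$, we have $\mathcal P(x)\ge\mathcal P(V_k)\ge1-e^{-\Delta}$ on the interval. As $K\ge1$, the integral is at most $\Delta/(e^\Delta-1)\le1$. □

### 2.2 Bounding the Spend

**THEOREM 4.** *For every $\rho>1$ there are $\phi$ and $C$, depending only on $\rho$, such that Learn-Then-Climb has overspend at most $\rho$ on $N=m+\lceil10Cn'\rceil=O_\rho(n)$ auctions.*

PROOF. Fix $\phi\in(1,\rho)$, let $C\ge48$, and write $p_k=p(a_k)$. For $1\le k\le J$, monotonicity gives $a_k/p_k\le2\int_{a_{k-1}}^{a_k}dv/p(v)$. By Lemma 3,
$$\sum_{k=1}^J a_k/p_k\le2n'.\tag{1}$$
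In particular $mp_k\ge Ca_k/2$. Call $k$ *good* if $p_k/2\le\hat p_k\le2p_k$. By the Chernoff bounds, $k$ fails to be good with probability at most $2e^{-Ca_k/16}$.

Suppose $k,\dots,J$ are all good. By (1), their blocks have total length at most $(4C+1)2n'\le10Cn'$, so block $k$ is kept whole. Given the recorded prices, its expected number of wins is at least $Ca_k\ge 2d$. It thus wins fewer than $d$ auctions with probability at most $e^{-Ca_k/8}$.

Let $Z\ge0$ be least such that every price paid is at most $\phi te^Z$. Lemma 2 gives, for $1\le k\le J$,
$$\Pr[Z>a_k]\le e^{-Ca_k/8}+\sum_{j\ge k}2e^{-Ca_j/16}\le5e^{-Ca_k/16}.$$
Likewise $mp(0)\ge Cd$ gives $\Pr[Z>0]\le e^{-Ca_0/8}$. Since $Z\le a_{J+1}$ and $a_{k+1}=2a_k$,
$$\mathbf Ee^Z\le1+5\sum_{k\ge0}e^{-(C/16-2)a_k}.$$
As $a_k\ge2^k$, this is at most $\rho/\phi$ once $C$ is large in terms of $\rho$. The spend is at most $\phi Te^Z$. □

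## 3. PARTIALLY OBSERVABLE EXCHANGE

When losing prices are hidden, the bidder cannot measure $p(v)$ without risking a payment of order $te^v$. It must divide its time among bids without knowing where the time is needed.

Geometric escalation divides it badly. Let $L\to\infty$ and $d=o(L)$. Suppose the price is $0$ with probability $(1+o(1))L/(2n)$ and is $t\sqrt R$ otherwise. For a suitable $o(1)$ this is affordable by bidding zero, by Lemma 7 below. Give *Guess-Double-Panic* any parameters for which its exploration fits within $n$ auctions, as [7] requires. If it keeps losing, its bid reaches $t\sqrt R$ by auction $n/2+1$. With probability at least $R^{-1/4-o(1)}$, no zero price has appeared by then. Its overspend is therefore at least $R^{1/4-o(1)}$.

The following two theorems give the optimal guarantees.

**THEOREM 5.** *Fix $\kappa\ge1$ and let $N=\lfloor\kappa n\rfloor$. As $L\to\infty$ with $d=o(L)$, the least overspend in a partially observable exchange is $R^{\theta(\kappa)+o(1)}$, where*
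$$\theta(\kappa)=\frac1{1+e^{4\kappa-2}}.$$

**THEOREM 6.** *Fix $\rho>1$. The least $N$ that permits overspend at most $\rho$ in a partially observable exchange satisfies*
$$\frac Nn=\frac14\ln\left(1+\frac Ld\right)+O_\rho(1),$$
*uniformly in $n$, $d$ and $L$.*

Both upper bounds use a fixed list of bids. The list is specified by a base price $y$ and a finite measure $\sigma$ on an interval $[0,U]$, whose total mass we write $|\sigma|$.

**Algorithm** *Escalate*$(y,\sigma)$

1. For $0<s\le|\sigma|$, let $Q(s)=\min\{u:\sigma([0,u])\ge s\}$.
2. In auction $j\le|\sigma|$, bid $ye^{Q(j)}$. In later auctions, bid $b$.

Our measures come from the following functions. For $a>0$ let
$$F_a(u)=\begin{cases}u/(2\sqrt a),&0\le u\le2a,\\ \sqrt{u-a},&u\ge2a.\end{cases}$$
The derivative $F_a'(u)=1/\big(2\sqrt{\max(a,u-a)}\big)$ is continuous and nonincreasing. We have $F_a(u)^2\ge u-a$, with equality for $u\ge2a$. Put $I_a=\int_0^LF_a'(u)^2\,du$. Then $I_a\le\frac12$ if $L\le2a$, and
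$$I_a=\frac12+\frac14\ln\left(\frac La-1\right)\qquad\text{if }L\ge2a.\tag{2}$$
Note that $I_a=\kappa$ when $a=\theta(\kappa)L$.

For Theorem 5 we take $\sigma$ to have density $n'F_a'^2$. When $\kappa=1$, the resulting bid after a fraction $s$ of the campaign is, up to a factor $R^{o(1)}$,
$$t\,R^{4s/(1+e^2)}\ \text{ for }s\le\tfrac12,\qquad t\,R^{(1+e^{4s-2})/(1+e^2)}\ \text{ for }s\ge\tfrac12 .$$

### 3.1 The Spend of a Schedule

For a parameter $A\ge6$ and $u\ge0$, define
$$H(u)=1+Ad\ln(e+u/d),\qquad G(u)=u+H(u).$$

**LEMMA 7.** *If $Y$ is a sum of independent Bernoulli variables with mean at least $G(u)-1$, then $\Pr[Y<d]\le e^{-u}(e+u)^{-A/3}$.*

PROOF. For mean $\Lambda\ge d$, the Chernoff bound is $\Pr[Y\le d]\le e^{-\Lambda}(e\Lambda/d)^d$. This decreases in $\Lambda$, so we may take $\Lambda=G(u)-1$. Let $\ell=\ln(e+u/d)\ge1$. From $\ell\le1+u/(ed)$ we get $\Lambda/d=u/d+A\ell\le Ae^\ell$. The logarithm of the bound is therefore at most
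$$-u-Ad\ell+d(1+\ln A+\ell)\le-u-(A-2-\ln A)\,d\ell .$$
Finally, $A-2-\ln A\ge A/3$ and $d\ell\ge\ln(e+u)$. □

**LEMMA 8.** *Suppose that prices never exceed $ye^U$, that $N\ge\max(d,|\sigma|)$, and that for some $w\ge0$,*
$$\int_{[0,u]}\mathcal P(ye^v)\,d\sigma(v)\ge G(u-w)\qquad\text{for all }w\le u<U.$$
*Then Escalate$(y,\sigma)$ has expected spend at most $d\,ye^w(1+e^{1-A/3})$.*

PROOF. Fix $u\in[w,U)$ and let $S=\sigma([0,u])$. The first $\lfloor S\rfloor$ bids are at most $ye^u$. The function $Q$ is nondecreasing and carries Lebesgue measure to $\sigma$. The expected number of these bids that win is therefore
$$\sum_{j\le S}\mathcal P(ye^{Q(j)})\ge\int_0^S\mathcal P(ye^{Q(s)})\,ds-1\ge G(u-w)-1 .$$
By Lemmas 2 and 7, for $0\le z<U-w$,
$$\Pr[\text{spend}>d\,ye^{w+z}]\le e^{-z}(e+z)^{-A/3}.$$
For larger $z$ the probability is zero. Integrating, the expected spend is at most $d\,ye^w\left(1+\int_0^\infty(e+z)^{-A/3}dz\right)$, and the last integral is at most $e^{1-A/3}$. □

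### 3.2 Upper Bounds

Let $F$ be nondecreasing and continuously differentiable with $F(0)=0$, and let $\beta\ge0$. Take $y=\phi t$, $U=L$ and
$$\sigma=n'\big(\beta\,\delta_0+F'(v)^2\,dv\big).$$
For affordable $\mathcal P$ and $u\le L$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\int_{[0,u]}p\,d\sigma\ \ge\ \frac{\beta d}K+\int_0^u\frac{dv}{p(v)}\int_0^uF'(v)^2p(v)\,dv\ \ge\ \frac{\beta d}K+F(u)^2.\tag{3}$$

PROOF OF THE UPPER BOUND IN THEOREM 5. Fix $\alpha\in(\theta(\kappa),\frac12)$. Take $\phi=2$, $A=6$, $\beta=0$, and $F=F_a$ with $a=\alpha L$. By (2), $I_a$ is a constant smaller than $\kappa$. Since $n'=(1+o(1))n$, we have $|\sigma|=n'I_a\le N$ for large $L$.

Put $w=a+H(L)$. For $w\le u<L$,
$$F(u)^2\ge u-a=(u-w)+H(L)\ge G(u-w).$$
By (3) and Lemma 8, the overspend is at most $4e^w$. Since $d=o(L)$, we have $H(L)=o(L)$, so this is $R^{\alpha+o(1)}$. Now let $\alpha$ decrease to $\theta(\kappa)$. □

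PROOF OF THE UPPER BOUND IN THEOREM 6. Choose $\phi>1$ and $A\ge6$ with $\phi(1+e^{1-A/3})\le\rho$. Take
$$F(u)=F_d\big(G(u)-G(0)\big),\qquad\beta=\frac{K(G(0)+d)}d=O_\rho(1).$$
The right side of (3) is then at least $G(u)$. Lemma 8 with $w=0$ gives overspend at most $\rho$.

It remains to bound $|\sigma|$. Since $G(u)-G(0)\ge u$, we have $F'(u)\le F_d'(u)(1+H'(u))$. Also $H'(u)\le Ad/(d+u)\le A$ and $F_d'(u)^2\le1/(d+u)$. Hence
$$\int_0^LF'(u)^2\,du\le I_d+(A+2)\int_0^\infty\frac{Ad}{(d+u)^2}\,du=I_d+A(A+2).$$
Thus $|\sigma|\le(n+KL)\left(\frac14\ln(1+L/d)+O_\rho(1)\right)$. The term $KL$ contributes only $O_\rho(n)$, because $n\ge L^2$. □

### 3.3 Lower Bounds

Until its first win, an adaptive bidder is simply following a list. We test that list against a family of distributions chosen to make the Cauchy–Schwarz step in (3) an equality. In this subsection $A=6$.

**LEMMA 9.** *Suppose a bidder in a partially observable exchange has overspend at most $\rho$ on $N$ auctions. If $\max(d,\ln(4\rho d))\le a\le L/2$ and $n\ge30L$, then*
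$$\frac Nn\ge\left(1-\frac{15L}n\right)\left(I_a-\frac{H(2a)+12d}{4a}\right).$$

PROOF. Write $F=F_a$ and $\eta=15L/n\le\frac12$. Define the *level* of a price or bid $x$ to be $v(x)=\max(0,\ln(2x/t))$.

*The distributions.* For $U\in[2a,L]$, let $c_U=F(U)+F'(0)H(U)$ and
$$\mathcal P_U(x)=\begin{cases}\dfrac{c_U}{nF'(v(x))},&0\le x<\frac t2e^U,\\[2mm] 1,&x\ge\frac t2e^U.\end{cases}$$
The first branch is nondecreasing in $x$. Since $\ln(e+z)\le2\sqrt z$ for $z\ge1$, we have $H(L)\le13\sqrt{dL}\le13\sqrt{aL}$. So $c_U\le7.5\sqrt L$, while $1/F'\le2\sqrt L$ on $[0,L]$. The first branch is therefore at most $\eta$. Hence $\mathcal P_U$ is a CDF on $[0,b]$, and its *top price* $\frac t2e^U$ has probability at least $\frac12$.

*Affordability.* On $[0,U]$ take
$$\sigma=\frac n{c_U}\big(F'(0)H(U)\,\delta_0+F'(v)\,dv\big).$$
Then $|\sigma|=n$. For $u<U$,
$$\int_{[0,u]}\mathcal P_U(\tfrac t2e^v)\,d\sigma(v)=H(U)+u\ge G(u).$$
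By Lemma 8, *Escalate*$(t/2,\sigma)$ has expected spend at most $\frac T2(1+1/e)\le T$.

*One constraint for each $U$.* Let $\xi_1,\xi_2,\dots$ be the bids that the given bidder places if it keeps losing, ending with its first bid of at least $b$. This sequence has at most $N$ terms and depends only on the bidder's coins. Define
$$\mu=\frac1n\,\mathbf E\sum_j\delta_{v(\xi_j)},\qquad W(U)=\int_{[0,U)}\frac{d\mu(v)}{F'(v)} .$$
Let $\tau$ be the first index with $\xi_\tau\ge\frac t2e^U$. Under $\mathcal P_U$, the bidder loses every auction before $\tau$ and then pays the top price with probability at least
$$\frac12\,\mathbf E\prod_{j<\tau}\big(1-\mathcal P_U(\xi_j)\big)\ \ge\ \frac12\exp\left(-\frac{c_UW(U)}{1-\eta}\right).$$
Here we used $1-z\ge e^{-z/(1-\eta)}$ for $0\le z\le\eta$, and then Jensen's inequality.

The expected spend is at most $\rho\,d\,t$. It follows that
$$\frac{c_UW(U)}{1-\eta}\ge U-\ln(4\rho d)\ge U-a=F(U)^2 .$$
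Since $x^2/(x+z)\ge x-z$ for positive $x$ and $z$,
$$W(U)\ge(1-\eta)\big(F(U)-F'(0)H(U)\big)\qquad\text{for all }U\in[2a,L].\tag{4}$$

*Summing the constraints.* Let $\nu$ be the nonnegative measure $-F''(U)\,dU+F'(L)\,\delta_L$ on $[2a,L]$. It satisfies $\nu((v,L])=F'(v)$ for $0\le v<L$. By Fubini's theorem,
$$\int W\,d\nu=\mu([0,L))\le\frac Nn,\qquad\int F\,d\nu=I_a,$$
and
$$\int H\,d\nu=H(2a)F'(0)+\int_{2a}^LH'(v)F'(v)\,dv\le\frac{H(2a)}{2\sqrt a}+\frac{6d}{\sqrt a}.$$
The last step uses $H'(v)\le6d/v$ and $F'(v)\le1/\sqrt{2v}$ for $v\ge2a$. Integrating (4) against $\nu$, with $F'(0)=1/(2\sqrt a)$, proves the lemma. □

PROOF OF THE LOWER BOUND IN THEOREM 5. Fix $0<\alpha<\alpha'<\theta(\kappa)$. Suppose overspend $\rho=R^\alpha$ is attainable for arbitrarily large $L$. Since $d=o(L)$, Lemma 9 eventually applies with $a=\alpha'L$, and $H(2a)+12d=o(a)$. In the limit we get $\kappa\ge\frac12+\frac14\ln(1/\alpha'-1)$. This contradicts $\alpha'<\theta(\kappa)$. □

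PROOF OF THE LOWER BOUND IN THEOREM 6. Let $a=d+\ln(4\rho d)$, so that $a=O_\rho(d)$. If $L<\max(2a,30)$, then $\ln(1+L/d)=O_\rho(1)$ and there is nothing to prove. Otherwise $n\ge L^2\ge30L$, and Lemma 9 applies. We have
$$I_a=\tfrac14\ln(1+L/d)+O_\rho(1),\qquad H(2a)+12d=O(a),\qquad(15L/n)\,I_a=O(1),$$
which gives the claim. □

## 4. LARGE CAMPAIGNS

When $d\gg L$, the bidder wins many impressions early and can learn from them. Even so, with equal supply the overspend remains polynomial in $R$. For $L\ll d\le R^{o(1)}$, its exponent is strictly larger than $1/(1+e^2)$.

**THEOREM 10.** *Let $N=n$, and suppose that $L$, $d/L$ and $n/d$ all tend to infinity. Then eventually every bidder in a partially observable exchange has overspend at least $R^{1/8}/d^2$.*

PROOF. Let $D=\sqrt{dL}=o(d)$ and $q_\lambda=(d+\lambda D)/n$.

We use two standard binomial estimates [2, Section 4.7], in which $\mathrm{kl}$ is binary relative entropy. For $0<k\le mq<m$,
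$$\Pr[\mathrm{Bin}(m,q)\le k]\le e^{-m\,\mathrm{kl}(k/m\|q)},\qquad\Pr[\mathrm{Bin}(m,q)=k]\ge\frac{e^{-m\,\mathrm{kl}(k/m\|q)}}{\sqrt{8k}} .$$
Let $m=sn+O(1)$ and $k=sd+zD+O(1)$, where $s>0$, $\lambda$ and $z<\lambda s$ are fixed. Taylor's theorem gives
$$m\,\mathrm{kl}(k/m\|q_\lambda)=\left(\frac{(\lambda s-z)^2}{2s}+o(1)\right)L.\tag{5}$$

Put $\epsilon=10^{-4}$, $M=tR^{0.32-\epsilon}$ and $B=tR^{1-\epsilon}$. Consider two distributions:

| | price $0$ | price $M$ | price $B$ |
|---|---|---|---|
| $\mathcal P_1$ | $q_{0.8}$ | $1-q_{0.8}$ | $0$ |
| $\mathcal P_2$ | $q_{1.16}$ | $q_{1.66}-q_{1.16}$ | $1-q_{1.66}$ |

*Both are affordable.* Under $\mathcal P_1$, plan to bid zero throughout. By (5), fewer than $d$ zero prices occur with probability at most $R^{-0.32+o(1)}$. By Lemma 2, the expected spend is at most $TR^{-\epsilon+o(1)}$.

Under $\mathcal P_2$, let the *backlog* $Z_j$ be $jq_{0.66}$ minus the plan's number of wins in the first $j$ auctions. Plan to bid zero until the backlog first reaches $0.32D$, and to bid $M$ afterwards.

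While the win probability is $q_\lambda$, set $\gamma=2(q_\lambda-q_{0.66})/q_\lambda$. Then $e^{\gamma Z_j}$ is a supermartingale, because
$$e^{\gamma q_{0.66}}\big(1-q_\lambda(1-e^{-\gamma})\big)\le\exp\big(\gamma q_{0.66}-q_\lambda(\gamma-\gamma^2/2)\big)=1 .$$
By the maximal inequality, the backlog rises by $zD-O(1)$ during such a phase with probability at most $R^{-2(\lambda-0.66)z+o(1)}$.

The plan therefore switches to $M$ with probability at most $R^{-0.32+o(1)}$. It wins fewer than $d$ auctions only if $Z_n>0.66D$. That requires a switch followed by a further rise of $0.34D-1$, which has probability at most $R^{-0.32-0.68+o(1)}$. By Lemma 2, the expected spend is at most
$$dM\,R^{-0.32+o(1)}+dB\,R^{-1+o(1)}=TR^{-\epsilon+o(1)}.$$
Both distributions are thus affordable for large $L$.

*No bidder handles both.* Let $m=\lfloor0.85n\rfloor$ and $k=\lfloor0.85d+0.105D\rfloor$. Let $S$ be the set of zero-price auctions among the first $m$. Say that the bidder *probes* if it bids at least $M$ in one of the first $m$ auctions that lies outside $S$.

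Before probing, the bidder wins on $S$ and loses elsewhere. Whether it probes is therefore the same function of $S$ and its coins under both distributions. Given $|S|=k$, the set $S$ is uniform under both. So $\pi=\Pr[\text{probe}\mid|S|=k]$ is the same for $\mathcal P_1$ and $\mathcal P_2$.

If $\pi\ge\frac12$, use $\mathcal P_1$, under which a probe pays $M$. By (5), the overspend is at least
$$d^{-3/2}\,R^{\,0.32-\epsilon-(0.68-0.105)^2/1.7-o(1)}\ \ge\ d^{-3/2}R^{\,0.1254-o(1)} .$$

If $\pi<\frac12$, use $\mathcal P_2$. When $|S|=k$ and there is no probe, the bidder has $k$ wins after $m$ auctions. Consider also the independent event that exactly $d-k-1$ of the last $n-m$ prices are at most $M$. When both events occur, the bidder must pay $B$ at least once. Applying (5) to each, the overspend is at least
$$d^{-2}\,R^{\,1-\epsilon-(0.986-0.105)^2/1.7-(0.249+0.105)^2/0.3-o(1)}\ \ge\ d^{-2}R^{\,0.1256-o(1)} .$$
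Both exponents eventually exceed $1/8$. □

## 5. CONCLUSIONS

An adequate budget bounds the total time that a bidder needs to climb through the price range, but it does not say where that time should be spent. Announced prices supply this information at the cost of a constant factor in supply. Without them, the bidder must hedge over all scales. For small campaigns with equal supply, the best hedge overspends by $(b/t)^{1/(1+e^2)+o(1)}$. Our lower bounds use markets in which one price can far exceed the whole budget, so they are consistent with the small gap seen in the experiments of [7].

We have not determined the exact exponent at equal supply when $d$ is of order $\ln(b/t)$ or larger. Theorem 10 shows that it depends on the size of the campaign. The least overspend in a fully observable exchange with no extra supply also remains open.
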